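# A Short Proof of the Equivalence and Relative Strength of Island Energization Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Islanding and restoration models require every energized island of a power system to contain an energized generator. Patsakis, Rajan, Aravena and Oren showed that the single-commodity flow, multi-commodity flow and cut-set formulations of this requirement have the same binary points, and that the last two share a linear programming relaxation that is stronger than that of the first. We give a short, self-contained proof. One least-squares argument eliminates the flow variables from both flow formulations, after which the theorem is a comparison between an average and a maximum. No auxiliary network, augmenting path or duality theorem is used. The inclusion of the relaxations is strict exactly when the system has at least two buses and a generator. The same argument, iterated, separates rational points from the cut-set relaxation in polynomial time.

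**Index Terms**—Island Energization, Mixed Integer Programming, Network Flows, Cut-Set Inequalities, Least Squares

## I. INTRODUCTION

Mixed integer programs for controlled islanding and black start allocation decide which buses, branches and generators are energized. They need an *island energization* (IE) constraint, which excludes energized islands that have no energized generator. Patsakis, Rajan, Aravena and Oren [1] compared three formulations of it: a single-commodity flow formulation $F_1$, a multi-commodity flow formulation $F_2$ and a cut-set formulation $F_3$. With $\mathrm{LP}(\cdot)$ denoting the linear programming relaxation, their main theorem [1, Propositions 1–3] is

$$F_1=F_2=F_3,\qquad \mathrm{LP}(F_2)=\mathrm{LP}(F_3)\subseteq \mathrm{LP}(F_1), \tag{1}$$

where the inclusion can be strict. They also showed that $\mathrm{LP}(F_3)$ can be separated in polynomial time [1, Proposition 4]. Later work on formulating the requirement includes [2] and [3].

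The proof of (1) in [1] treats four inclusions separately. Two of them pass through an auxiliary directed network. In the hardest one, a flow is obtained from the max-flow min-cut theorem [4], rescaled, divided among the generators and mapped back to the branches.

Our proof combines two existing ideas. The first is to compare flow formulations by projecting them onto cut inequalities, as is standard for Steiner tree and routing problems [5], [6]. The criterion needed for this, Proposition 1 below, is a special case of Gale's feasibility theorem [7]. The second is to find a cut by thresholding a vector of minimum norm. This comes from Fujishige's work on polymatroid bases [8] and is widely used in submodular minimization; see, for example, [9]. For flows, the closest work is the local balancing method of Awerbuch and Leighton [10] and the polynomial arc-balancing algorithm of Tarjan, Ward, Zhang, Zhou and Mao [11].

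Neither idea is claimed as new. This paper uses them to provide:

1. A proof of (1) for every system, relying only on the fact that a continuous function attains its minimum on a nonempty compact set.
2. The exact condition for the inclusion in (1) to be strict, namely at least two buses and at least one generator. In [1], strictness is shown on a two-bus example.
3. A proof of polynomial-time separation for rational points that calls no minimum cut algorithm.

Section II locates the difficulty in the theorem. Sections III and IV fix the notation and the formulations, Section V contains the proofs, and Section VI concludes.

## II. MOTIVATION

One could shorten the proof in [1] by quoting Gale's theorem, but the difficulty would then sit in the citation. Indeed, (1) itself contains a max-flow min-cut theorem.

To see this, take a connected multigraph in which the smallest cut between two nodes $s\ne k$ has $\lambda$ edges, and place one generator at $s$. Give that generator and the nodes $s,k$ the value $1$, and give all other nodes and all edges the value $1/\lambda$. With the definitions of Section IV, this point lies in $\mathrm{LP}(F_3)$. Its membership in $\mathrm{LP}(F_2)$ yields, after multiplication by $\lambda$, an $s$–$k$ flow of value $\lambda$ under unit capacities.

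We therefore prove the existence of flows directly. The classical argument minimizes the total unmet demand. Moving unmet demand across one branch leaves that total unchanged, so the argument has to follow paths in a residual network. We minimize the sum of the *squares* of the unmet demands. Moving a little unmet demand to a fully served neighbor is then already an improvement, and it suffices to look at one branch at a time.

## III. NOTATION

The system has a finite nonempty set $N$ of buses, a finite set $E$ of arbitrarily oriented branches, and a finite set $G$ of generators. Each generator is located at one bus, and $G(i)$ is the set of those at bus $i$. A state $\mathbf u$ assigns nonnegative values $u_i$, $u_{ij}$ and $u_g$ to buses, branches and generators. In a binary state, the value $1$ means energized. For $\mathbf x\in\mathbb R^N$ and $S\subseteq N$, we write $x(S)=\sum_{i\in S}x_i$. The unit vector of bus $k$ is $\mathbf e_k$, and $\delta(S)$ is the set of branches with exactly one end in $S$.

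Given $\mathbf u$, a *flow* is a vector $\mathbf f$ with

$$0\le f_g\le u_g\quad (g\in G),\qquad -u_{ij}\le f_{ij}\le u_{ij}\quad ((ij)\in E).$$

The net amount that it brings to bus $i$ is

$$b_i=b_i(\mathbf f)=\sum_{j:(ji)\in E}f_{ji}-\sum_{j:(ij)\in E}f_{ij}+\sum_{g\in G(i)}f_g .$$

The *feeders* of a set $S\subseteq N$ are the branches in $\delta(S)$ and the generators located in $S$. Their total capacity is

$$c(S)=\sum_{(ij)\in\delta(S)}u_{ij}+\sum_{i\in S}\sum_{g\in G(i)}u_g .$$

A generator feeder delivers $f_g$ to $S$. A branch feeder $(ij)$ delivers $f_{ij}$ if $j\in S$ and $-f_{ij}$ if $i\in S$. The *slack* of a feeder is its capacity minus its delivery. Branches inside $S$ cancel when the $b_i$ are summed over $S$, so

$$c(S)-b(S)=\text{total slack of the feeders of }S\ \ge 0. \tag{2}$$

To *push* $\varepsilon>0$ on a feeder is to increase its delivery by $\varepsilon$. The result is again a flow if $\varepsilon$ is at most the slack. A push raises $b_i$ by $\varepsilon$ at the feeder's bus $i\in S$. For a branch, it also lowers $b_j$ by $\varepsilon$ at the other end $j\notin S$.

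## IV. FORMULATIONS

We restate the formulations of [1]. Each consists of the binary states that satisfy

$$u_g\le u_i\quad(i\in N,\ g\in G(i)),\qquad u_{ij}\le u_i,\ \ u_{ij}\le u_j\quad((ij)\in E) \tag{3}$$

and one further condition. Its LP relaxation imposes the same conditions on states with entries in $[0,1]$.

### A. Single-Commodity Flow Formulation

Formulation $F_1$ requires a flow $\mathbf f$ with $b_i(\mathbf f)=u_i/|N|$ for all $i\in N$.

### B. Multi-Commodity Flow Formulation

Formulation $F_2$ requires, for each $k\in N$, a flow $\mathbf f^k$ with $\mathbf b(\mathbf f^k)=u_k\mathbf e_k$. The capacity bounds apply to each $\mathbf f^k$ separately.

### C. Cut-Set Formulation

Formulation $F_3$ requires $c(S)\ge u_k$ whenever $k\in S\subseteq N$.

## V. THEORETICAL RESULTS

### A. Flow Elimination

**Proposition 1** (a case of Gale's theorem). *Let $\mathbf u\ge0$, and let $\mathbf d\in\mathbb R^N$ be nonnegative. A flow with $\mathbf b(\mathbf f)=\mathbf d$ exists if and only if $d(S)\le c(S)$ for all $S\subseteq N$.*

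*Proof.* Necessity follows from (2).

For sufficiency, consider the flows whose *deficit* $\mathbf r=\mathbf d-\mathbf b(\mathbf f)$ is nonnegative. They form a compact set containing the zero flow. Choose one that minimizes $\Phi=\sum_i r_i^2$, and let $S=\{i:r_i>0\}$.

Suppose that a feeder of $S$, at bus $i\in S$, has positive slack. Push on it an amount $\varepsilon>0$ smaller than both the slack and $r_i$. The deficit at $i$ becomes $r_i-\varepsilon$. If the feeder is a branch, the deficit at its other end goes from $0$ to $\varepsilon$. All deficits remain nonnegative, and $\Phi$ decreases because

$$(r_i-\varepsilon)^2+\varepsilon^2<r_i^2 .$$

This contradicts minimality, so no feeder of $S$ has slack. By (2), $b(S)=c(S)\ge d(S)$, that is, $r(S)\le0$. Hence $S$ is empty and $\mathbf b(\mathbf f)=\mathbf d$. $\square$

Let $\mathbf u$ have entries in $[0,1]$ and satisfy (3). Applying Proposition 1 with $d_i=u_i/|N|$, and then with $\mathbf d=u_k\mathbf e_k$ for each $k$, gives

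$$\mathbf u\in\mathrm{LP}(F_1)\iff c(S)\ge\frac1{|N|}\sum_{i\in S}u_i\quad\text{for all nonempty }S\subseteq N, \tag{4}$$

$$\mathbf u\in\mathrm{LP}(F_2)\iff c(S)\ge\max_{i\in S}u_i\quad\text{for all nonempty }S\subseteq N. \tag{5}$$

### B. Formulation Equivalence

**Proposition 2.** *For every system, $F_1=F_2=F_3$.*

*Proof.* The condition in (5) is the one that defines $F_3$, so $F_2=F_3$. For binary $\mathbf u$, rounding up the lower bound in (4) gives the lower bound in (5). Since $c(S)$ is then an integer, the two conditions agree, and $F_1=F_2$. $\square$

### C. Formulation Strength

**Proposition 3.** *For every system, $\mathrm{LP}(F_2)=\mathrm{LP}(F_3)\subseteq\mathrm{LP}(F_1)$. The inclusion is strict if and only if $|N|\ge2$ and $G\ne\emptyset$.*

*Proof.* The equality is (5). The inclusion holds because the lower bound in (4) never exceeds the one in (5).

Suppose that $|N|\ge2$ and $g\in G(i)$. Set $u_i=1$, $u_g=1/|N|$, and all other entries to zero. This state satisfies (3), and the flow whose only nonzero entry is $f_g=1/|N|$ places it in $\mathrm{LP}(F_1)$. It is not in $\mathrm{LP}(F_3)$, because $c(\{i\})=1/|N|<u_i$.

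If $|N|=1$, conditions (4) and (5) coincide. If $G=\emptyset$, then $c(N)=0$, and each condition says that all $u_i$ vanish. $\square$

This completes the proof of the main theorem (1).

### D. Constraint Separation

Separation can be handed to a minimum cut algorithm, as in [1]. To keep the paper self-contained, we show that repeating the push from Proposition 1 also suffices. The procedure is a variant of arc balancing [10], [11].

**Proposition 4.** *Given a rational state $\mathbf u$ with entries in $[0,1]$, one can find a violated constraint of $\mathrm{LP}(F_3)$, or conclude that $\mathbf u\in\mathrm{LP}(F_3)$, in time polynomial in the binary length of the input.*

*Proof.* Check (3) directly. Let $n=|N|$ and $K=2n+|E|+|G|$. The cut-set inequalities are homogeneous, so we may multiply $\mathbf u$ by $nK$ times the product of its denominators. Its entries are then integer multiples of $nK$, of polynomial length.

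For each $k\in N$, put $\mathbf d=u_k\mathbf e_k$. The pair $(k,S)$ gives a violated inequality exactly when $d(S)>c(S)$. Starting from the zero flow, we maintain an integer flow with deficit $\mathbf r\ge0$. While $R=\max_i r_i$ is at least $K$, set $\varepsilon=\lfloor R/K\rfloor$ and do the following.

1. Sort the $n+1$ numbers $0$ and $r_i$, $i\in N$. The largest gap between consecutive ones is at least $R/n\ge2\varepsilon$. Let $S$ consist of the buses whose deficits lie above this gap. Then $r(S)\ge R$. Moreover, $r_i\ge2\varepsilon$ for $i\in S$, and $r_i-r_j\ge2\varepsilon$ for $i\in S$, $j\notin S$.
2. If $d(S)>c(S)$, return $(k,S)$.
3. Otherwise, by (2), the feeders of $S$ have total slack $c(S)-b(S)\ge r(S)\ge R$. There are fewer than $K$ feeders, so one has slack at least $\varepsilon$. Push $\varepsilon$ on it.

The push keeps the deficits nonnegative. It lowers $\Phi=\sum_i r_i^2$ by $2\varepsilon(r_i-r_j-\varepsilon)$ for a branch and by $\varepsilon(2r_i-\varepsilon)$ for a generator. In both cases the decrease is at least

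$$2\varepsilon^2\ \ge\ \frac{R^2}{2K^2}\ \ge\ \frac{\Phi}{2nK^2},$$

where we used $\varepsilon\ge R/(2K)$ and $\Phi\le nR^2$. Since $\Phi$ is a nonnegative integer that starts at $u_k^2$, there are $O(nK^2\log(2+u_k))$ pushes. The flows are integers bounded in absolute value by the scaled capacities, so each iteration takes polynomial time.

If the loop ends with $R<K$, then (2) gives, for every $S\subseteq N$,

$$d(S)-c(S)\le r(S)<nK .$$

The left side is a multiple of $nK$, so it is at most $0$. Thus no inequality for bus $k$ is violated. If this happens for every $k$, the original point lies in $\mathrm{LP}(F_3)$. $\square$

The number of iterations depends on the length of the numbers, so this procedure is not shown to be strongly polynomial. A standard minimum cut routine remains the natural choice in an implementation.

## VI. CONCLUSIONS

All three formulations bound the same quantity from below, namely the capacity $c(S)$ that feeds a set of buses. In $F_1$ the bound is the total energization of $S$ divided by $|N|$. In $F_2$ and $F_3$ it is the largest energization in $S$. The second bound dominates the first, which accounts for the relative strength of the relaxations. At binary points it is the first bound rounded up, which accounts for the equivalence.

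The only substantial step is the existence of a flow under the cut conditions. Once the deficits are kept nonnegative and their squares are minimized, that step comes down to the inequality $(r-\varepsilon)^2+\varepsilon^2<r^2$ for $0<\varepsilon<r$.
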